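\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Bz}{\operatorname{Bz}}
\newcommand{\Rae}{\operatorname{Rae}}
\newcommand{\Tijs}{\operatorname{Tijs}}
\newcommand{\CP}{\operatorname{ColPrev}}
\newcommand{\CI}{\operatorname{ColIni}}
\newcommand{\PGI}{\operatorname{PGI}}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\Shift}{\operatorname{Shift}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\norm}[1]{\Vert #1\Vert_1}

\begin{document}

\title[A short proof of Alon-Edelman type bounds]{A short proof of Alon-Edelman type bounds for power distributions in committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

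\begin{abstract}
Alon and Edelman proved that a Banzhaf vector which is concentrated on $k$ members of a committee is close to the Banzhaf vector of a $k$-member committee. Kurz extended this to all power indices that satisfy a local approximability condition and the null player property, and treated the condition index by index. We give short proofs of his theorem and of the condition for every index on his list, with constants at least as good as his. The method is to freeze the votes of the remaining members. A single argument covers the Public Good and Deegan-Packel indices of simple games and the Shift and Shift-Deegan-Packel indices of complete games, with shifts as defined by Kurz. For these four indices and for the Banzhaf and Coleman indices the normalized distance is at most $2k\varepsilon$, where $\varepsilon$ is the share of power outside the $k$ members.
\end{abstract}

\maketitle

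\section{Introduction}

\noindent
Suppose that a committee has agreed on the share of influence that each member should have, and now looks for a voting rule that delivers these shares. Once a power index is chosen to measure influence, this is the inverse power index problem. Large committees have very many voting rules, so one may hope that every target can be nearly met.

Alon and Edelman \cite{AE} showed that this hope fails for the Banzhaf index. If the players outside $\{1,\dots,k\}$ hold a share of at most $\varepsilon<\frac1{k+1}$ in a simple game, then its normalized Banzhaf vector has $\norm{\cdot}$-distance at most
$$
  \frac{(2k+1)\varepsilon}{1-(k+1)\varepsilon}+\varepsilon
$$
from that of a simple game in which these players are null. Their proof rounds the game by majority and applies the edge-isoperimetric inequality of the cube. Consequences for the inverse problem were drawn in \cite{K12}.

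Kurz \cite{K14} lowered the bound to $(2k+2)\varepsilon$ and extended it to other indices.\footnote{All references to \cite{K14} are to the arXiv version of February 2014. We have not compared it with the text of the journal version.} His result has two parts. The main theorem \cite[Theorem~4.2]{K14} gives such a bound for \emph{locally approximable} indices, in terms of two \emph{quality functions}. Quality functions for eleven indices are then listed in \cite[Table~1]{K14}. Nearly all of the work lies in this second part. It uses the edge-isoperimetric inequality, a recursion for swing numbers, a lemma that rounding preserves the usual classes of games, and a separate four-case analysis for each of the Public Good, Deegan-Packel, Shift, and Shift-Deegan-Packel indices. We know of no other proof.

Here we prove both parts from scratch. The first is already elementary in \cite{K14}; we obtain it, along with a sharper constant, by comparing gains with losses. The main simplification is in the second part, where we \emph{freeze} the votes of the weak players instead of rounding the game. It is then immediate that a nonconstant frozen game inherits simplicity, completeness and weightedness. For the indices based on swings we freeze one player at a time. For the four indices just named we let all weak players vote `no', and one paragraph replaces the sixteen cases. This improves their normalized bound from order $k^2\varepsilon$ to $2k\varepsilon$. The bound $2k\varepsilon$ also holds for the Banzhaf index, for which an improvement was requested in \cite{K14b}. For those four indices some departure from rounding is in fact necessary: we show that the quality functions stated for them in \cite{K14} are not valid for the rounding used there.

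Several ingredients are borrowed. The framework is that of \cite{K14}. Controlling swings by the number of modified coalitions is the idea of \cite{AE}. Frozen games are the classical subgames and reduced games, see \cite{TZ}. Lemma~\ref{lem_greedy} is a form of the standard fact that a Boolean function hardly depends on a set of variables with small total influence, cf.\ \cite{FKRSS}, and its proof is the familiar induction behind the Poincar\'e inequality on the cube; see \cite{OD} for background.

Games and power indices are defined in Sections~\ref{sec_games} and~\ref{sec_indices}. Section~\ref{sec_bounds} contains the two theorems and their proofs, followed by applications and by the counterexample for rounding. We conclude in Section~\ref{sec_conclusion}.

\section{Binary voting games}
\label{sec_games}

Let $N=[n]=\{1,\dots,n\}$ be the set of players and let $0<k<n$. We call $[k]$ the \emph{head} and $(k,n]=\{k+1,\dots,n\}$ the \emph{tail}. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$.

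\begin{definition}
A \emph{game} is a map $v:2^N\to\{0,1\}$, and a coalition $S$ \emph{wins} if $v(S)=1$. The game is \emph{monotone} if supersets of winning coalitions win, and \emph{simple} if it is monotone and not constant. Player $i$ is \emph{null} if $v(S+i)=v(S-i)$ for all $S$. A game is \emph{$k$-pure} if all tail players are null.
\end{definition}

\begin{definition}
In a monotone game write $i\succeq j$ if $v(S+i)\ge v(S+j)$ for all $S\subseteq N\setminus\{i,j\}$. The game is \emph{complete} if any two players are comparable, and \emph{ordered} if $i\succeq j$ whenever $i<j$. A simple game is \emph{weighted} if, for some weights $w_i\ge0$ and some quota $q>0$, the winning coalitions are those with $\sum_{i\in S}w_i\ge q$.
\end{definition}

\begin{definition}
For $T=\{a_1<\dots<a_r\}$ and $S=\{b_1<\dots<b_s\}$ write $T\preceq S$ if $r\le s$ and $a_h\ge b_h$ for all $h\le r$. This is the \emph{shift order}.
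\end{definition}

Equivalently, $T$ arises from $S$ by repeatedly moving a member $i$ to a vacant place $i+1$ or dropping the member $n$, as in \cite[Definition~2.7]{K14}. Indeed, each such step goes down in the shift order. Conversely, one can push out the last $s-r$ members of $S$ and then move $b_r,\dots,b_1$ to $a_r,\dots,a_1$. Thus a game is ordered if and only if its winning coalitions are closed upwards under $\preceq$.

\begin{definition}
\emph{Freezing} the tail at $R\subseteq(k,n]$ turns $v$ into the $k$-pure game
$$
  v^R(S)=v\big((S\cap[k])\cup R\big).
$$
\end{definition}

If $v$ is monotone, complete or ordered, then so is $v^R$, because the relations $i\succeq j$ within the head persist and the tail becomes null. If $v$ is weighted and $v^R$ is not constant, then $v^R$ is weighted: subtract the weight of $R$ from the quota and give the tail weight zero.

\section{Power indices}
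\label{sec_indices}

A \emph{power index} on a class $\mathcal V$ of games is a map $P:\mathcal V\to\mathbb R_{\ge0}^n$. It has the \emph{null player property} if it assigns $0$ to null players. Its \emph{tail power} and, for $P(v)\ne0$, its \emph{normalization} are
$$
  \tau^P(v)=\sum_{j>k}P_j(v)\qquad\text{and}\qquad \widehat P(v)=\frac{P(v)}{\norm{P(v)}}.
$$
The following indices are considered on monotone games. We refer to \cite{K14} for their origins.

\subsection{Power indices based on swings and vetoes}

An \emph{$i$-swing} is a coalition $S\subseteq N-i$ with $v(S)\ne v(S+i)$, and $\eta_i(v)$ is the number of $i$-swings. The \emph{Banzhaf index} is $\Bz_i=\eta_i/2^{n-1}$, and the \emph{Rae index} is $\Rae_i=\frac12+\frac12\Bz_i$, see \cite{DS}. The \emph{semivalue} $\Psi_i$ with coefficients $p_0,\dots,p_{n-1}$ is the sum of $p_{|S|}$ over all $i$-swings $S$. The \emph{Coleman indices} $\CP_i$ and $\CI_i$ are $\eta_i$ divided by the number of winning and of losing coalitions, respectively, where $0/0=0$. Both lie in $[0,1]$. The \emph{Tijs index} $\Tijs_i(v)=v(N)-v(N-i)$ indicates whether $i$ has a veto.

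\subsection{Power indices based on minimal or shift-minimal winning coalitions}

Let $\sqsubseteq$ be either inclusion or the shift order; in the latter case we only admit ordered games. Let $\mathcal M(v)$ be the set of $\sqsubseteq$-minimal winning coalitions, and for a function $g\ge0$ put
\begin{equation}
  \label{eq_minimal}
  P_i(v)=\sum_{S\in\mathcal M(v):\ i\in S}g(|S|).
\end{equation}
For inclusion, $g(s)=1$ gives the \emph{Public Good index} $\PGI$ and $g(s)=1/s$ gives the \emph{Deegan-Packel index} $\DP$. For the shift order, the same choices give the \emph{Shift index} $\Shift$ and the \emph{Shift-Deegan-Packel index} $\SDP$.\footnote{As in \cite[Definitions 2.7, 3.18 and 3.19]{K14}, shifts between equally desirable players are allowed. We make no claim about the variant in which a player may only be replaced by a strictly weaker one.}

All indices of this section except $\Rae$ have the null player property.

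\section{Alon-Edelman type bounds}
\label{sec_bounds}

We first recall the framework of \cite{K14}. For $A\subseteq[k]$, call $\{A\cup B:B\subseteq(k,n]\}$ a \emph{block}. A \emph{shortening function} $\Gamma$ on $\mathcal V$ assigns to each $v\in\mathcal V$ and each $k$ a $k$-pure game $\Gamma(v,k)\in\mathcal V$ that agrees with $v$ on every block on which $v$ is constant. Every freezing has this agreement property, even if $R$ depends on $v$. So does \emph{$k$-rounding}, which replaces $v$ on each block by its majority value, with ties going to $0$. Both operations preserve monotonicity.

\begin{definition}
\label{def_local}
A power index $P$ is \emph{locally approximable} for $\Gamma$ with \emph{quality functions} $f_1,f_2\ge0$ if, for all $v\in\mathcal V$ and $0<k<n$, the game $v'=\Gamma(v,k)$ satisfies
\begin{align}
  |P_i(v')-P_i(v)|&\le f_1(k)\,\tau^P(v)\qquad\text{for all }i\le k,\label{eq_f1}\\
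  \big|\norm{P(v')}-\norm{P(v)}\big|&\le f_2(k)\,\tau^P(v).\label{eq_f2}
\end{align}
\end{definition}

This is \cite[Definition~4.11]{K14} with the smallest admissible $\varepsilon$ inserted. The counting function used there enters only through the index that it induces, so we omit it. Parts (a) and (b) of the next theorem are Kurz's main theorem, and part (c) is an addition.

\begin{theorem}
\label{thm_main}
Let $P$ have the null player property and be locally approximable for $\Gamma$ with quality functions $f_1,f_2$. Let $v\in\mathcal V$ satisfy $\tau^P(v)\le\varepsilon\norm{P(v)}$, and put $v'=\Gamma(v,k)$.
\begin{enumerate}
  \item[(a)] We have $\norm{P(v')-P(v)}\le(kf_1(k)+1)\,\varepsilon\,\norm{P(v)}$.
  \item[(b)] If $P(v),P(v')\ne0$, then $\norm{\widehat P(v')-\widehat P(v)}\le(f_2(k)+kf_1(k)+1)\,\varepsilon$.
  \item[(c)] If $P(v),P(v')\ne0$ and $f_1(k)\le1$, then $\norm{\widehat P(v')-\widehat P(v)}\le2k\varepsilon$.
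\end{enumerate}
\end{theorem}

The condition $P(v),P(v')\ne0$ is part of the positivity assumed in \cite{K14}.

\begin{proof}
The tail has no power in $v'$, so (a) follows by summing \eqref{eq_f1} and adding $\tau^P(v)$.

Now scale $P$ so that $x=P(v)$ has sum $1$, and put $y=P(v')$ and $\hat y=\widehat P(v')$. Let $G=\sum_i(y_i-x_i)^+$ be the total gain and $L=\sum_i(x_i-y_i)^+$ the total loss. Since $x$ and $\hat y$ have the same sum,
$$
  \norm{\hat y-x}=2\sum_i(\hat y_i-x_i)^+=2\sum_i(x_i-\hat y_i)^+.
$$
Either $\hat y\le y$ and the first sum is at most $G$, or $\hat y\ge y$ and the second sum is at most $L$. So the distance is at most $2\max\{G,L\}=(G+L)+|G-L|$. Here $G+L$ is bounded by (a) and $|G-L|$ by \eqref{eq_f2}, which gives (b).

For (c), we have $G\le k\varepsilon$, which settles the case $\hat y\le y$. Let $\hat y\ge y$. As all of $\hat y$ lies on the head, some head player contributes nothing to the second sum. Each of the other $k-1$ contributes at most $\varepsilon$, and so does the tail as a whole.
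\end{proof}

It remains to verify the hypothesis.

\begin{theorem}
\label{thm_quality}
Each index in Table~\ref{tab} is locally approximable for the shortening and with the quality functions given there. This holds on monotone games, or on ordered games in the case of $\Shift$ and $\SDP$, and hence on each subclass that is closed under the shortening.
\end{theorem}

\begin{table}[htp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcccc}
\hline
power index & shortening & $f_1$ & $f_2$ & $f_1$ in \cite{K14} & $f_2$ in \cite{K14}\\
\hline
$\Tijs$ & $v^{(k,n]}$ & $0$ & $1$ & $0$ & $1$\\
$\eta$, $\Bz$, $\Rae$ & $(*)$ & $1$ & $k+1$ & $1$ & $k+1$\\
$\Psi$ with $0<c_1\le p_s\le c_2$ & $(*)$ & $\frac{c_2}{c_1}$ & $\frac{c_2}{c_1}k+1$ & $\frac{c_2}{c_1}$ & $\frac{c_2}{c_1}(k+1)$\\
$\CP$, $\CI$ & $(*)$ & $2$ & $2k+1$ & $2$ & $2k+1$\\
$\PGI$ & $v^\emptyset$ & $1$ & $k+1$ & $k+1$ & $(k+1)(k+5)/4$\\
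$\DP$ & $v^\emptyset$ & $1$ & $k+1$ & $k+2$ & $(k+3)^2/4$\\
$\Shift$ & $v^\emptyset$ & $1$ & $k+1$ & $(k+3)/2$ & $(k+1)(k+2)/2$\\
$\SDP$ & $v^\emptyset$ & $1$ & $k+1$ & $2k+1$ & $2k^2+k+1$\\
\hline
\end{tabular}
\medskip
\caption{Quality functions. In the rows marked $(*)$, both the freezing of Lemma~\ref{lem_greedy} and $k$-rounding work. In the last four rows, \cite{K14} uses $k$-rounding; see Proposition~\ref{prop_negative}.}
\label{tab}
\end{table}

Under the null player property, \eqref{eq_f1} implies \eqref{eq_f2} with $f_2(k)=kf_1(k)+1$. The Rae index inherits both inequalities from $\Bz$, since its changes are half as large and its tail power is at least half as large. The Tijs index of a head player is the same in $v$ and $v^{(k,n]}$ by definition. So Theorem~\ref{thm_quality} reduces to \eqref{eq_f1} for the remaining indices, which is the content of Lemmas~\ref{lem_swing} and~\ref{lem_minimal}.

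\subsection{Quality functions for indices based on swings}

Let $d(u,v)$ be the number of coalitions on which the games $u$ and $v$ differ.

\begin{lemma}
\label{lem_greedy}
For every game $v$ there is a set $R\subseteq(k,n]$ with $d(v,v^R)\le\tau^\eta(v)$.
\end{lemma}

\begin{proof}
A single tail player $j$ can be frozen in two ways, $v_0(S)=v(S-j)$ and $v_1(S)=v(S+j)$. Either way, exactly $\eta_j(v)$ coalitions change and $j$ becomes null. For $i\ne j$, splitting the $i$-swings of $v$ according to whether they contain $j$ shows that $\eta_i(v)$ is the average of $\eta_i(v_0)$ and $\eta_i(v_1)$. Hence $\tau^\eta(v_0)$ and $\tau^\eta(v_1)$ have average $\tau^\eta(v)-\eta_j(v)$. So one of the two choices lowers $\tau^\eta$ by at least the number of coalitions that it changes. Make such a choice for $j=k+1,\dots,n$ in turn. In total, at most $\tau^\eta(v)$ coalitions change.
\end{proof}

The $k$-rounding of $v$ minimizes $d(v,\cdot)$ among all $k$-pure games, so it obeys the same bound. The next lemma therefore applies to both shortenings.

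\begin{lemma}
\label{lem_swing}
Let $v,v'$ be monotone games with $d=d(v,v')\le\tau^\eta(v)$. Then \eqref{eq_f1} holds with $f_1=c_2/c_1$ for a semivalue whose coefficients lie in $[c_1,c_2]$, $c_1>0$, with $f_1=1$ for $\eta$ and $\Bz$, and with $f_1=2$ for the Coleman indices.
\end{lemma}

\begin{proof}
The pairs $\{S,S+i\}$ with $S\subseteq N-i$ are disjoint, so at most $d$ swings of player $i$ appear or disappear. Hence $|\Psi_i(v')-\Psi_i(v)|\le c_2d\le\frac{c_2}{c_1}\tau^\Psi(v)$. Constant coefficients give the claim for $\eta$ and $\Bz$.

Let $w,w'$ be the numbers of winning coalitions of $v,v'$, so that $|w'-w|\le d$. We may assume $w>0$, since otherwise $d=0$. With $c=\CP_i(v')\in[0,1]$ we have $\eta_i(v')=cw'$, and therefore
$$
  |\CP_i(v)-c|=\frac{|\eta_i(v)-\eta_i(v')+c(w'-w)|}{w}\le\frac{2d}{w}\le2\tau^{\CP}(v).
$$
For $\CI$, count losing coalitions instead.
\end{proof}

\subsection{Quality functions for indices based on minimal coalitions}

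\begin{lemma}
\label{lem_minimal}
Every index of the form \eqref{eq_minimal} satisfies $|P_i(v^\emptyset)-P_i(v)|\le\tau^P(v)$ for all $i\le k$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ consist of the members of $\mathcal M(v)$ that meet the tail. Each of them is counted for at least one tail player, so
\begin{equation}
  \label{eq_budget}
  \sum_{T\in\mathcal E}g(|T|)\le\tau^P(v).
\end{equation}
We have $v^\emptyset\le v$, with equality on the subsets of $[k]$. Hence all members of $\mathcal M(v)\setminus\mathcal E$ remain minimal winning in $v^\emptyset$. By \eqref{eq_budget}, player $i$ loses at most $\tau^P(v)$ through the coalitions that leave $\mathcal M$.

Conversely, let $S\in\mathcal M(v^\emptyset)\setminus\mathcal M(v)$. Then $S\subseteq[k]$ and $S$ wins in $v$, so there is some $T\in\mathcal M(v)$ strictly below $S$. This $T$ loses in $v^\emptyset$, so $T\in\mathcal E$. For inclusion this contradicts $T\subseteq S\subseteq[k]$, and no such $S$ exists. For the shift order write $T=\{a_1<\dots<a_r\}$ and $S=\{b_1<\dots<b_s\}$, and push $T$ into the head:
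$$
  T^*=\big\{\min\{a_h,\,k-r+h\}\,:\,1\le h\le r\big\}.
$$
These $r$ numbers increase strictly. From $S\subseteq[k]$ and $s\ge r$ we get $b_h\le k-r+h$, so $T^*\subseteq[k]$ and $T\preceq T^*\preceq S$. Thus $T^*$ wins in $v$ and in $v^\emptyset$, and the minimality of $S$ gives $S=T^*$. In particular, $T$ determines $S$ and has the same size. By \eqref{eq_budget}, player $i$ gains at most $\tau^P(v)$ through the coalitions that enter $\mathcal M$.

Gain and loss both lie in $[0,\tau^P(v)]$, so they differ by at most $\tau^P(v)$.
\end{proof}

This completes the proof of Theorem~\ref{thm_quality}.

\subsection{Applications}

Together, the two theorems give a bound that needs no smallness assumption on $\varepsilon$.

\begin{corollary}
\label{cor_2k}
Let $P\in\{\Bz,\CP,\CI,\PGI,\DP,\Shift,\SDP\}$ and let $v$ be a simple game, ordered in the last two cases, with $\sum_{j>k}\widehat P_j(v)\le\varepsilon$. Then there is a $k$-pure simple game $v'$ with
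$$
  \norm{\widehat P(v')-\widehat P(v)}\le2k\varepsilon.
$$
If $v$ is complete, ordered or weighted, then so is $v'$.
\end{corollary}

\begin{proof}
The Coleman indices have the same normalization as $\Bz$, so we may assume that a freezing $v^R$ satisfies \eqref{eq_f1} with $f_1=1$. The listed indices vanish exactly on the constant games. If $v^R$ is not constant, take $v'=v^R$ and apply Theorem~\ref{thm_main}(c). Otherwise \eqref{eq_f1} gives $\widehat P_i(v)\le\varepsilon$ for all $i\le k$. Then let $v'$ be the dictatorship of player~$1$, whose vector $(1,0,\dots,0)$ is at distance $2\sum_{i\ge2}\widehat P_i(v)\le2k\varepsilon$.
\end{proof}

\begin{corollary}
\label{cor_inverse}
Let $P$ be as in Corollary~\ref{cor_2k} and let $\mathcal V$ be the class of simple, of complete simple, or of weighted games, restricted to ordered games for $\Shift$ and $\SDP$. Let $\sigma\ge0$ have sum $1$ and vanish on the tail. Let $\Lambda$ be the minimum of $\norm{\widehat P(u)-\sigma}$ over the $k$-pure games $u\in\mathcal V$. Then $\norm{\widehat P(v)-\sigma}\ge\Lambda/(k+1)$ for all $v\in\mathcal V$.
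\end{corollary}

\begin{proof}
Put $\delta=\norm{\widehat P(v)-\sigma}$ and $\varepsilon=\sum_{j>k}\widehat P_j(v)$. Head and tail each contribute at least $\varepsilon$ to $\delta$. By Corollary~\ref{cor_2k}, $\Lambda\le\delta+2k\varepsilon\le(k+1)\delta$.
\end{proof}

For example, the normalized Banzhaf vectors of simple games on two players are $(1,0)$, $(\frac12,\frac12)$ and $(0,1)$. So $\sigma=(\frac34,\frac14,0,\dots,0)$ has $\Lambda=\frac12$ for $k=2$, and its distance from the normalized Banzhaf vector of every simple game is at least $\frac16$. The corresponding bounds in \cite{K12} and \cite{K14} are $\frac19$ and $\frac18$.

\subsection{A negative result for $k$-rounding}

The following example is not needed for the proofs above. It explains why the last four rows of Table~\ref{tab} use a different shortening than \cite{K14}.

\begin{proposition}
\label{prop_negative}
Let $P\in\{\PGI,\DP,\Shift,\SDP\}$ and $k\ge2$. There is a simple game $v$ on at most $3k$ players, ordered in the last two cases, whose $k$-rounding $v'$ is simple and for which
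$$
  \sum_{j>k}\widehat P_j(v)\le\frac{k^3}{2^{k-1}-1}\qquad\text{and}\qquad\norm{\widehat P(v')-\widehat P(v)}\ge1.
$$
Hence no quality functions for $P$ and $k$-rounding that are valid for all $n$ are polynomially bounded.
\end{proposition}

\begin{proof}
On the subsets of $[k]$, the sum $\sum_{i\in S}(k+1-i)$ is at most $k^2$ and increases strictly along both orders. So the sets $\{1\}\subsetneq S\subseteq[k]$ include an antichain $\mathcal A$ with at least $(2^{k-1}-1)/k^2$ members. Define $v$ by the antichain
$$
  \mathcal M(v)=
  \begin{cases}
    \mathcal A\cup\big\{\{1,k+1\},\{1,k+2\}\big\},\quad n=k+2, & \text{for inclusion},\\
    \mathcal A\cup\big\{\{1\}\cup(2k,3k]\big\},\quad n=3k, & \text{for the shift order}.
  \end{cases}
$$
The total power is at least $|\mathcal A|$ and the tail power is at most $k$, which gives the first inequality. Every winning coalition contains player~$1$, and player~$1$ wins together with any half of the tail. Hence $v'$ is the dictatorship of player~$1$. All members of $\mathcal M(v)$ have at least two players, so $\widehat P_1(v)\le\frac12$, cf.\ \cite[Theorem~4]{K18}. This gives the second inequality. The last claim follows from Theorem~\ref{thm_main}(b).
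\end{proof}

For a numerical instance with $\PGI$, take $k=10$ and let $\mathcal A$ consist of all $6$-subsets of $[10]$ that contain player~$1$. The tail power is $2$, and rounding lowers $\PGI_2$ from $\binom84=70$ to $0$, whereas $f_1(k)=k+1$ allows a change of only $22$. The step that fails is case~(2) of the proof in \cite[Subsection~4.3]{K14}: the coalition $S-j+T$ used there is winning, but it need not be minimal. The main theorem of \cite{K14} is unaffected, and by Theorem~\ref{thm_quality} the four rows become correct once $k$-rounding is replaced by $v\mapsto v^\emptyset$.

\section{Conclusion and future work}
\label{sec_conclusion}

Freezing the tail yields quality functions for all indices in \cite[Table~1]{K14}. The tail votes `yes' for the Tijs index, `no' for the indices based on minimal coalitions, and is frozen greedily for those based on swings. We have not revisited the negative results of \cite{K14}, such as the one for the Johnston index, nor its integer programming formulations.

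It would be interesting to know the best constant in Corollary~\ref{cor_2k} for each index. For the Banzhaf index and the target $(\frac34,\frac14,0,\dots,0)$, our bound $\frac16$ is still far from the value $\frac{14}{37}$ conjectured in \cite{K14b}.

\end{document}
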